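# On the Cost of Orthogonality in Low-Rank Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether additional orthonormal factors make low-rank tensor approximation any worse in the worst case. The bound of [Yang, arXiv:2012.14594] loses a factor $R$, the target rank, for each orthonormal factor after the first. We show that for complex third-order tensors nothing is lost, not even a constant. In particular, unitary changes of basis can move at least $1/n$ of the squared Frobenius norm of any $n\times n\times n$ tensor onto its diagonal. The only tensors for which no more can be moved are the outer products of a unitary matrix and a vector. For real or complex tensors of any order, we remove the dependence on $R$ exactly when $R$ is at most half the dimension, and up to a factor of two otherwise. This factor does occur over the reals. All lower bounds are achieved by deterministic polynomial-time algorithms.

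## 1 Introduction

A matrix can be diagonalized by orthonormal bases, but a higher-order tensor usually cannot. One therefore approximates $\mathcal A\in\mathbb K^{n_1\times\cdots\times n_d}$, where $\mathbb K=\mathbb R$ or $\mathbb C$, by $R$ rank-1 terms for which $t$ of the $d$ factor matrices are orthonormal [3, 6]. This amounts to maximizing the squared norm $G$ of the approximant. When $t=d$, it is the problem of approximate tensor diagonalization.

Work on this problem has concentrated on the convergence of iterative methods [2, 5, 10, 12]. Guarantees for arbitrary data were given by Yang [12, 13] in terms of $\Lambda$, the sum of the $R$ largest squared singular values of the mode-$d$ unfolding. This quantity is an upper bound on the optimal value $G_{\max}$. For real tensors with all $n_j=n$, [13, Theorem 4.1] gives

$$
G\ \ge\ \frac{\Lambda}{R^{t-1}\,n^{d-2}}. \tag{1}
$$

Experiments in [13, Sect. 4.2] suggested that the power of $R$ might be unnecessary. It was also proposed in [13, Sect. 6] to study a rank-$R$ version of the best rank-1 approximation ratio of a tensor space.

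We ask a more exact question: *does the bound for one orthonormal factor remain true, with the same constant, when all factors are orthonormal?* Put $\nu=n_2\cdots n_{d-1}$. Our answers are as follows.

1. For complex third-order tensors it does. We obtain $G\ge\Lambda/n_2$ for every $R$ (Theorem 4.2), and we determine the extremal $n\times n\times n$ tensors for $R=n$ (Theorem 4.4).
2. For every order and both fields, we obtain $G\ge\Lambda/\nu$ if $t<d$ or $n_2\ge2R$, and $G\ge\Lambda/(2\nu)$ in all cases (Theorem 4.1).
3. The constant $1/\nu$ is best possible when $n_1\ge\nu$. For $d=3$ this covers every format, after ordering the first two modes. Over $\mathbb R$, with $d=t=3$ and $R=2$, the best constant is $1/\max\{n_2,4\}$, so the two fields differ (Theorem 4.3).

New algorithms are needed for these bounds, since the algorithm of [13] can really lose the factor $R^2$ when $d=t=3$ (Proposition 4.1).

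Our algorithms keep the initial SVD of [12, 13]. They also use the idea of contracting a tensor to a matrix and taking singular vectors, which is standard in rank-1 approximation [4]. The best rank-1 approximation ratio was introduced by Qi [8], and its exact value is unknown for most formats [7]. By contrast, our results give the orthogonal rank-$R$ ratio exactly for every complex third-order format when $R=\min_j n_j$.

Sect. 2 fixes notation, and Sect. 3 describes the algorithms. Sect. 4 proves the bounds and their sharpness. Sect. 5 lists what remains open.

## 2 Preliminaries

Throughout, $d\ge3$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $M^*$ is the conjugate transpose of $M$. The singular values of $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, continued by zeros. The mode-$j$ unfolding of $\mathcal A$ is $A_{(j)}$, and $\mathcal A\times_j\mathbf u^\top$ is its contraction with $\mathbf u$ in mode $j$. We write

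$$
\mathcal A(\mathbf u_1,\dots,\mathbf u_d)=\sum_{i_1,\dots,i_d}a_{i_1\cdots i_d}\,\overline{\mathbf u_1(i_1)}\,\mathbf u_2(i_2)\cdots\mathbf u_d(i_d),
$$

so that a matrix gives the form $\mathbf x^*M\mathbf y$. With $U_j=[\mathbf u_{j,1},\dots,\mathbf u_{j,R}]$, the problem is

$$
\begin{aligned}
\max\quad&G(U_1,\dots,U_d)=\sum_{i=1}^R|\mathcal A(\mathbf u_{1,i},\dots,\mathbf u_{d,i})|^2\\
\text{s.t.}\quad&\|\mathbf u_{j,i}\|=1\ \ (j\le d-t),\qquad U_j^*U_j=I\ \ (j>d-t).
\end{aligned}\tag{2}
$$

Here $1\le t\le d$, and $R\le n_j$ for $j>d-t$. Conjugating a factor preserves feasibility, so the placement of conjugates does not affect $G_{\max}$. The least squared approximation error is $\|\mathcal A\|^2-G_{\max}$. Since $U_d$ is orthonormal,

$$
G_{\max}\le\max_{U_d}\|U_d^\top A_{(d)}\|^2=\Lambda:=\sum_{i=1}^R\lambda_i(A_{(d)})^2 .
$$

For a fixed field, format and rank, the best constant in a bound of the form (1) is

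$$
c_t:=\min_{\mathcal A\ne0}G_{\max}/\Lambda .
$$

To *deflate* a matrix $M$ at unit vectors $(\mathbf x,\mathbf y)$ is to replace it by $M'=X^*MY$, where the columns of $X$ and $Y$ are orthonormal bases of $\mathbf x^\perp$ and $\mathbf y^\perp$. The matrix $M-XX^*MYY^*$ has rank at most two, so Weyl's inequality gives

$$
\lambda_l(M')\ge\lambda_{l+2}(M),\qquad l\ge1. \tag{3}
$$

Similarly, the deflation of a third-order tensor $\mathcal T$ at $(\mathbf x,\mathbf y,\mathbf z)$ is defined by $\mathcal T'(\mathbf x',\mathbf y',\mathbf z')=\mathcal T(X\mathbf x',Y\mathbf y',Z\mathbf z')$. Vectors found for a deflated problem are *lifted* by multiplying them by $X$, $Y$ or $Z$. They are then orthogonal to the vectors already chosen.

We also need a small set of vectors with the fourth moments of the complex sphere. Such sets are known as weighted 2-designs [9]. The following one uses the quadratic phases of [11].

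For $r\ge2$, let $q$ be the least odd prime with $q\ge r$. Let $\mathcal Z_r$ be the distribution on unit vectors of $\mathbb C^r$ that gives probability $\frac1{r(r+1)}$ to each coordinate vector $\mathbf e_k$, and probability $\frac{r}{(r+1)q^2}$ to each vector

$$
r^{-1/2}\big(\exp(2\pi\mathrm i\,(gk+hk^2)/q)\big)_{k=1}^r,\qquad 0\le g,h<q.
$$

Its support has $O(r^2)$ points.

**Lemma 2.1.** *Let $\mathbf z$ be distributed according to $\mathcal Z_r$, or according to its image under a fixed unitary matrix. Complete $\mathbf z$ to an orthonormal basis $\mathbf z,\mathbf w_2,\dots,\mathbf w_r$. Let $S(\mathbf z,\mathbf w)$ be a matrix-valued map that is conjugate-linear in $\mathbf z$ and linear in $\mathbf w$. Put*

$$
p_S=\sum_{a,b}\|S(\mathbf e_a,\mathbf e_b)\|^2,\qquad q_S=\Big\|\sum_aS(\mathbf e_a,\mathbf e_a)\Big\|^2 .
$$

*Then $\mathsf E\,\mathbf z\mathbf z^*=I/r$, and*

$$
\mathsf E\|S(\mathbf z,\mathbf z)\|^2=\frac{p_S+q_S}{r(r+1)},\qquad
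\mathsf E\sum_{k=2}^r\|S(\mathbf z,\mathbf w_k)\|^2=\frac{r\,p_S-q_S}{r(r+1)}. \tag{4}
$$

*Proof.* The average of $z_a\bar z_b\bar z_cz_e$ over the phase vectors is $r^{-2}$ if $a+e\equiv b+c$ and $a^2+e^2\equiv b^2+c^2\pmod q$, and is zero otherwise. Since $q\ge r$ is an odd prime, these congruences say that $\{a,e\}=\{b,c\}$ as multisets. The coordinate vectors contribute only when all four indices agree. Hence

$$
\mathsf E\,z_a\bar z_b\bar z_cz_e=\frac{\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}}{r(r+1)} .
$$

This identity is unitarily invariant. It gives the first formula in (4), and summing it over $c=e$ gives $\mathsf E\,\mathbf z\mathbf z^*=I/r$. Finally,

$$
\|S(\mathbf z,\mathbf z)\|^2+\sum_{k\ge2}\|S(\mathbf z,\mathbf w_k)\|^2=\sum_b\|S(\mathbf z,\mathbf e_b)\|^2
$$

has mean $p_S/r$. Subtracting the first formula gives the second. ∎

## 3 Approximation Algorithms

The algorithm of [13] finds $R$ vectors independently and then orthonormalizes them by a polar decomposition. This is costly when the vectors are nearly parallel. We instead choose one rank-1 term at a time and deflate. The choice takes account of how much the deflation harms the remaining terms.

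The first algorithm applies to every order and both fields.

> **Algorithm 1.**
>
> 1. Let the columns of $U_d$ be the conjugates of $R$ leading left singular vectors of $A_{(d)}$.
> 2. Put $j_0=2$ if $t<d$, and $j_0=3$ if $t=d$. For each shift $s=(s_{j_0},\dots,s_{d-1})$ with $0\le s_j<n_j$, set $\mathbf u_{j,i}=\mathbf e_{i+s_j}$, with indices modulo $n_j$. Let $M_i(s)$ be the contraction of $\mathcal A$ with $\mathbf u_{j_0,i},\dots,\mathbf u_{d,i}$.
> 3. Keep a shift that maximizes $\sum_i\|M_i(s)\|^2$, and write $M_i=M_i(s)$. If $d=t=3$, there is only the empty shift.
> 4. If $t<d$, the $M_i$ are vectors. Set $\mathbf u_{1,i}=M_i/\|M_i\|$, taking any unit vector when $M_i=0$.
> 5. If $t=d$, the $M_i$ are matrices. Obtain $(\mathbf u_{1,i},\mathbf u_{2,i})=(\mathbf x_i,\mathbf y_i)$ from Procedure S.

**On Procedure S.** When $r$ matrices remain, each is assigned the target value

$$
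\mu_r(M)=\frac1{2r}\sum_{l=1}^{2r}\lambda_l(M)^2 .
$$

We treat first the matrix that can exceed its target by the most.

> **Procedure S** (largest surplus). Input: $M_1,\dots,M_r\in\mathbb K^{m_1\times m_2}$, with $r\le\min\{m_1,m_2\}$.
>
> 1. Choose $k$ to maximize $\delta_k=\lambda_1(M_k)^2-\mu_r(M_k)$.
> 2. Let $(\mathbf x_k,\mathbf y_k)$ be a leading pair of unit singular vectors of $M_k$.
> 3. If $r>1$, deflate the other $r-1$ matrices at $(\mathbf x_k,\mathbf y_k)$, apply Procedure S to them, and lift the output.

The second algorithm is for $\mathbb K=\mathbb C$ and $d=t=3$. It uses the initial SVD to fix only the span of $U_3$.

> **Algorithm 2.**
>
> 1. Let the columns of $V_3$ be the conjugates of $R$ leading left singular vectors of $A_{(3)}$. Put $\mathcal B=\mathcal A\times_3V_3^\top$.
> 2. Obtain $V_2$ from $B_{(2)}$ in the same way. Put $\mathcal T=\mathcal B\times_2V_2^\top\in\mathbb C^{n_1\times R\times R}$.
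> 3. Apply Procedure L to $\mathcal T$, obtaining triples $(\mathbf x_i,\mathbf y_i,\mathbf z_i)$. Return $(\mathbf x_i,V_2\mathbf y_i,V_3\mathbf z_i)$ for $i=1,\dots,R$.

**On Procedure L.** For $\mathcal T\in\mathbb C^{N\times r\times r}$ with slices $T_a=\mathcal T(:,:,a)$, write $M(\mathbf z)=\sum_az_aT_a$. Thus $\mathcal T(\mathbf x,\mathbf y,\mathbf z)=\mathbf x^*M(\mathbf z)\mathbf y$. A candidate term is scored by its own value plus the value that can be guaranteed after deflation.

> **Procedure L** (look-ahead). Input: $\mathcal T\in\mathbb C^{N\times r\times r}$, with $N\ge r$.
>
> 1. If $r=1$, return $(T_1/\|T_1\|,1,1)$, taking any unit vector in the first position when $T_1=0$.
> 2. For each $\mathbf z$ in the support of $\mathcal Z_r$, compute an SVD $M(\mathbf z)=\sum_{l=1}^r\sigma_l\mathbf x_l\mathbf y_l^*$. Let $\mathcal T_l'$ be the deflation of $\mathcal T$ at $(\mathbf x_l,\mathbf y_l,\mathbf z)$.
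> 3. Choose $\mathbf z$ and $l$ to maximize $\sigma_l^2+\|\mathcal T_l'\|^2/(r-1)$.
> 4. Return $(\mathbf x_l,\mathbf y_l,\mathbf z)$ together with the lifted output of Procedure L on $\mathcal T'_l$.

Both algorithms return feasible points of (2) by construction.

**Computational complexity.** Suppose that all $n_j=n$ and $R\le n$, and use the usual operation count for an SVD. The initial SVD costs $O(n^{d+1})$, which dominates the search over shifts. Procedure S uses $O(R^2)$ SVDs of matrices of order at most $n$. Algorithm 1 therefore costs $O(n^{d+1}+R^2n^3)$.

At level $r$, Procedure L scores $O(r^3)$ candidates at a cost of $O(nr^2)$ each. Algorithm 2 therefore costs $O(n^4+nR^6)$.

## 4 Approximation Bound Analysis

We analyze the two algorithms in Sects. 4.1 and 4.2. Matching upper bounds are given in Sect. 4.3, and the extremal tensors are found in Sect. 4.4.

### 4.1 Approximation bound for general tensors

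The point of Procedure S is that the surplus of the chosen matrix pays for the losses of all the others.

**Lemma 4.1.** *The orthonormal systems returned by Procedure S satisfy*

$$
\sum_{i=1}^r|\mathbf x_i^*M_i\mathbf y_i|^2\ \ge\ \sum_{i=1}^r\mu_r(M_i).
$$

*Proof.* The case $r=1$ is clear. Let $r\ge2$, and let $M_i'$, $i\ne k$, be the deflated matrices. By (3),

$$
\mu_{r-1}(M_i')\ge\frac1{2r-2}\sum_{l=3}^{2r}\lambda_l(M_i)^2
\ge\frac{2r\mu_r(M_i)-2\lambda_1(M_i)^2}{2r-2}
=\mu_r(M_i)-\frac{\delta_i}{r-1}.
$$

The chosen term has value $\mu_r(M_k)+\delta_k$. By induction, the total value is at least

$$
\sum_{i=1}^r\mu_r(M_i)+\delta_k-\frac1{r-1}\sum_{i\ne k}\delta_i .
$$

Since $\delta_k\ge\delta_i$ for every $i$, the lemma follows. ∎

**Remark 4.1.** A combinatorial relative of this lemma is the theorem of Aharoni, Berger and Ziv [1] on weighted independent systems of representatives. There, one selects a vertex from each of several large classes, without conflicts and with at least the average total weight. We do not use that theorem.

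**Theorem 4.1.** *Over $\mathbb R$ or $\mathbb C$, the output of Algorithm 1 satisfies*

$$
G\ge\frac{\Lambda}{n_2n_3\cdots n_{d-1}}\quad\text{if }t<d,\qquad\quad
G\ge\frac{\Lambda}{\max\{n_2,2R\}\,\prod_{j=3}^{d-1}n_j}\quad\text{if }t=d.
$$

*In particular, $G\ge\Lambda/\nu$ if $t<d$ or $n_2\ge 2R$, and $G\ge\Lambda/(2\nu)$ always.*

*Proof.* Fix $i$. As $s$ varies, the arrays $M_i(s)$ partition the entries of $\mathcal A\times_d\mathbf u_{d,i}^\top$, whose norm is $\lambda_i(A_{(d)})$. Thus $\sum_s\sum_i\|M_i(s)\|^2=\Lambda$, and the chosen shift satisfies

$$
\sum_{i=1}^R\|M_i\|^2\ \ge\ \Lambda\Big/\prod_{j=j_0}^{d-1}n_j .
$$

If $t<d$, the left side equals $G$. If $t=d$, then $M_i$ has at most $n_2$ nonzero singular values, so $\mu_R(M_i)\ge\|M_i\|^2/\max\{n_2,2R\}$. Lemma 4.1 gives the stated bound. The last assertion uses $R\le n_2$ when $t=d$. ∎

### 4.2 Approximation bound for complex third-order tensors

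For $R=n_2$, Theorem 4.1 loses a factor of two. We remove it by averaging over the candidates of Procedure L, with each singular pair weighted by its squared singular value.

Let $\mathcal T\in\mathbb C^{N\times r\times r}$, where $N\ge r\ge2$, and put $\tau=\|\mathcal T\|^2$. For a unit vector $\mathbf z$, choose an orthonormal basis $\mathbf z,\mathbf w_2,\dots,\mathbf w_r$ and any SVD of $M(\mathbf z)$. Write

$$
M=M(\mathbf z)=\sum_{l=1}^r\sigma_l\mathbf x_l\mathbf y_l^*,\qquad M_k=M(\mathbf w_k)\quad(2\le k\le r).
$$

Then $\|M\|^2+\sum_k\|M_k\|^2=\tau$. The deflation at $(\mathbf x_l,\mathbf y_l,\mathbf z)$ satisfies

$$
\|\mathcal T_l'\|^2=\sum_{k=2}^r\Big(\|M_k\|^2-\|M_k^*\mathbf x_l\|^2-\|M_k\mathbf y_l\|^2+|\mathbf x_l^*M_k\mathbf y_l|^2\Big). \tag{5}
$$

Define

$$
\Delta_l=(r-1)\sigma_l^2+\|\mathcal T_l'\|^2-\frac{r-1}{r}\,\tau. \tag{6}
$$

The score of this candidate is $\tau/r+\Delta_l/(r-1)$, so we need a candidate with $\Delta_l\ge0$.

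**Lemma 4.2.** *For every unit vector $\mathbf z$ we have $\sum_l\sigma_l^2\Delta_l\ge Q(\mathbf z)$, where*

$$
\begin{aligned}
Q(\mathbf z)={}&(r-1)\|M^*M\|^2-\frac{r-1}r\,\tau\|M\|^2\\
&+\sum_{k=2}^r\Big(\|M\|^2\|M_k\|^2-\|M^*M_k\|^2-\|M_kM^*\|^2+\frac1r|\operatorname{tr}M^*M_k|^2\Big).
\end{aligned}
$$

*Equality holds if and only if, for each $k$, the number $\sigma_l\,\mathbf x_l^*M_k\mathbf y_l$ is independent of $l$.*

*Proof.* The SVD gives $\sum_l\sigma_l^2=\|M\|^2$ and $\sum_l\sigma_l^4=\|M^*M\|^2$. It also gives

$$
\sum_l\sigma_l^2\|M_k^*\mathbf x_l\|^2=\|M^*M_k\|^2,\qquad
\sum_l\sigma_l^2\|M_k\mathbf y_l\|^2=\|M_kM^*\|^2 .
$$

Since $\operatorname{tr}M^*M_k=\sum_l\sigma_l\mathbf x_l^*M_k\mathbf y_l$, the Cauchy–Schwarz inequality yields

$$
\sum_l\sigma_l^2|\mathbf x_l^*M_k\mathbf y_l|^2\ge\frac1r|\operatorname{tr}M^*M_k|^2,
$$

with the stated equality condition. Substitute these relations into (5) and (6). ∎

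The next identity is the central step. The mean of $Q$ is a combination of four quartic invariants of $\mathcal T$, and all four coefficients vanish.

**Lemma 4.3.** *If $\mathbf z$ is distributed as in Lemma 2.1, then $\mathsf E\,Q(\mathbf z)=0$.*

*Proof.* Put

$$
\alpha=\sum_{a,b}\|T_a^*T_b\|^2,\qquad
\beta=\sum_{a,b}\|T_bT_a^*\|^2,\qquad
\gamma=\sum_{a,b}|\operatorname{tr}T_a^*T_b|^2 .
$$

By cyclicity of the trace, $\|\sum_aT_aT_a^*\|^2=\alpha$ and $\|\sum_aT_a^*T_a\|^2=\beta$. Apply Lemma 2.1 to the three maps

$$
M(\mathbf z)^*M(\mathbf w),\qquad M(\mathbf w)M(\mathbf z)^*,\qquad \operatorname{tr}M(\mathbf z)^*M(\mathbf w).
$$

Their pairs $(p_S,q_S)$ are $(\alpha,\beta)$, $(\beta,\alpha)$ and $(\gamma,\tau^2)$, respectively. With $\widehat{\mathsf E}=r(r+1)\mathsf E$, we obtain

$$
\begin{aligned}
\widehat{\mathsf E}\,\|M^*M\|^2&=\alpha+\beta,&
\widehat{\mathsf E}\sum_{k\ge2}\|M^*M_k\|^2&=r\alpha-\beta,\\
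\widehat{\mathsf E}\,\|M\|^4&=\gamma+\tau^2,&
\widehat{\mathsf E}\sum_{k\ge2}\|M_kM^*\|^2&=r\beta-\alpha,\\
\widehat{\mathsf E}\,\|M\|^2&=(r+1)\tau,&
\widehat{\mathsf E}\sum_{k\ge2}|\operatorname{tr}M^*M_k|^2&=r\gamma-\tau^2 .
\end{aligned}
$$

Moreover,

$$
\widehat{\mathsf E}\sum_{k\ge2}\|M\|^2\|M_k\|^2=\widehat{\mathsf E}\big(\tau\|M\|^2-\|M\|^4\big)=r\tau^2-\gamma .
$$

Adding the terms in the order in which they occur in $Q$ gives

$$
\begin{aligned}
\widehat{\mathsf E}\,Q={}&(r-1)(\alpha+\beta)-\frac{r^2-1}r\tau^2+(r\tau^2-\gamma)\\
&-(r\alpha-\beta)-(r\beta-\alpha)+\Big(\gamma-\frac{\tau^2}r\Big)=0. \qquad\blacksquare
\end{aligned}
$$

**Theorem 4.2.** *On $\mathcal T\in\mathbb C^{N\times r\times r}$ with $N\ge r$, Procedure L returns three orthonormal systems such that*

$$
\sum_{i=1}^r|\mathcal T(\mathbf x_i,\mathbf y_i,\mathbf z_i)|^2\ge\frac{\|\mathcal T\|^2}{r}. \tag{7}
$$

*Consequently, for every $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$ and every $R\le\min_jn_j$, Algorithm 2 achieves $G\ge\Lambda/n_2$.*

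*Proof.* We prove (7) by induction on $r$. It is clear if $r=1$ or $\mathcal T=0$. Otherwise, Lemmas 4.2 and 4.3 give

$$
\mathsf E\sum_l\sigma_l^2\Delta_l\ge0,\qquad\text{while}\qquad\mathsf E\sum_l\sigma_l^2=\tau/r>0 .
$$

Some candidate therefore has $\Delta_l\ge0$, and the chosen candidate has score at least $\tau/r$. By induction, the recursive call contributes at least $\|\mathcal T_l'\|^2/(r-1)$. The total value is thus at least the score, which proves (7).

In Algorithm 2 we have $\|\mathcal B\|^2=\Lambda$. The unfolding $B_{(2)}$ has $n_2$ rows, so $\|\mathcal T\|^2\ge(R/n_2)\Lambda$. Now apply (7) with $r=R$. ∎

### 4.3 Sharpness of the bounds

Two examples supply the matching upper bounds.

**Lemma 4.4.** *Let $\mathcal A=\mathcal W\otimes\mathbf u$, where $\mathcal W$ has order $d-1$ and $\lambda_1(W_{(1)})\le1$. Then $G_{\max}\le\|\mathbf u\|^2$. In particular, if $n_1\ge\nu$, then $c_t\le1/\nu$ for every $t$ and $R$.*

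*Proof.* We have $|\mathcal W(\mathbf u_1,\dots,\mathbf u_{d-1})|\le1$ on unit vectors. Bessel's inequality gives $G\le\sum_i|\mathbf u^\top\mathbf u_{d,i}|^2\le\|\mathbf u\|^2$. If $n_1\ge\nu$, choose the $n_1\times\nu$ matrix $W_{(1)}$ to have orthonormal columns. Then $\Lambda=\nu\|\mathbf u\|^2$. ∎

The second example is the multiplication tensor of the complex numbers, which is also extremal for real rank-1 approximation [7].

**Lemma 4.5.** *If $\mathbb K=\mathbb R$, $d=t=3$ and $R=2$, then $c_3\le1/4$.*

*Proof.* Take the $2\times2\times2$ tensor with slices $I$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. It has $\Lambda=4$. For a unit vector $\mathbf z$, the matrix $M=z_1I+z_2J$ is orthogonal, and $M(J\mathbf z)=JM$. Up to signs, any three orthonormal bases have the form $(\mathbf x,J\mathbf x)$, $(\mathbf y,J\mathbf y)$, $(\mathbf z,J\mathbf z)$. Hence

$$
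G=(\mathbf x^\top M\mathbf y)^2+(\mathbf x^\top MJ\mathbf y)^2=1 .
$$

For a larger format, pad this tensor with zeros. Then $G$ depends only on the upper $2\times2$ blocks of the $U_j$, and it is convex in each block separately. Each block has spectral norm at most one, so it is a convex combination of orthogonal matrices. Thus $G\le1$ still holds. ∎

Theorems 4.1 and 4.2, together with these two lemmas, give the exact constants.

**Theorem 4.3 (Best constants).** *Suppose that $n_1\ge\nu$. For $d=3$, this only says that $n_1\ge n_2$.*

1. *If $\mathbb K=\mathbb C$, $d=3$ and $R\le\min_j n_j$, then $c_1=c_2=c_3=1/n_2$.*
2. *Over either field and for every $d$, we have $c_t=1/\nu$ whenever $t<d$ or $n_2\ge2R$.*
3. *If $\mathbb K=\mathbb R$, $d=3$ and $R=2$, then $c_3=1/\max\{n_2,4\}$.*

When $R=n_d$, we have $\Lambda=\|\mathcal A\|^2$. The theorem then evaluates the ratio proposed in [13, Sect. 6].

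**Corollary 4.1.** *Let $d=t=3$ and $n_1\ge n_2\ge n_3=R$. The best orthogonal rank-$R$ approximation ratio of $\mathbb C^{n_1\times n_2\times n_3}$ is*

$$
\min_{\mathcal A\ne0}\frac{\sqrt{G_{\max}}}{\|\mathcal A\|}=\frac1{\sqrt{n_2}} .
$$

*Equivalently, the largest distance from a tensor of unit norm to the set of unitarily diagonalizable tensors is $\sqrt{1-1/n_2}$. The corresponding real statements hold when $n_2\ge2n_3$.*

### 4.4 The extremal tensors

For $\mathcal T\in\mathbb C^{n\times n\times n}$, let $\Gamma(\mathcal T)$ be the optimal value of (2) with $t=3$ and $R=n$. It is invariant under unitary changes of basis and under permutations of the modes.

**Theorem 4.4.** *Every $\mathcal T\in\mathbb C^{n\times n\times n}$ satisfies $\Gamma(\mathcal T)\ge\|\mathcal T\|^2/n$. Equality holds if and only if, after a permutation of the modes, $\mathcal T=W\otimes\mathbf u$ for a unitary matrix $W$ and a vector $\mathbf u$.*

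*Proof.* The inequality is (7), and Lemma 4.4 shows that $W\otimes\mathbf u$ attains it. We prove the converse by induction on $n$. The cases $n=1$ and $\mathcal T=0$ are trivial. Assume that $n\ge2$ and $\Gamma(\mathcal T)=\tau/n>0$, and use the notation of Sect. 4.2 with $N=r=n$.

For every unit vector $\mathbf z$ and every $l$,

$$
\frac\tau n=\Gamma(\mathcal T)\ \ge\ \sigma_l^2+\Gamma(\mathcal T_l')\ \ge\ \sigma_l^2+\frac{\|\mathcal T_l'\|^2}{n-1}=\frac\tau n+\frac{\Delta_l}{n-1}. \tag{8}
$$

Thus $\Delta_l\le0$, and $0\ge\sum_l\sigma_l^2\Delta_l\ge Q(\mathbf z)$. Every unit vector has positive probability under some unitary image of $\mathcal Z_n$. Lemma 4.3 therefore forces $Q(\mathbf z)=0$ for every $\mathbf z$. It follows that

- **(a)** $\Delta_l=0$ whenever $\sigma_l>0$;
- **(b)** for each $k\ge2$, the number $\sigma_l\mathbf x_l^*M_k\mathbf y_l$ is independent of $l$.

The same statements hold after permuting the modes. Call an $n\times n$ matrix a *section* of $\mathcal T$ if it is obtained by contracting one mode with a unit vector.

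*Case 1: some section is nonsingular.* We may assume that it is $M=M(\mathbf z)$. By (a), every $\Delta_l$ vanishes. Summing (5) and (6) over $l$ gives

$$
0=\sum_l\Delta_l=\sum_{k\ge2}\Big(\sum_l|\mathbf x_l^*M_k\mathbf y_l|^2-\|M_k\|^2\Big).
$$

Hence every $M_k$ is diagonal in the singular bases of $M$. In these bases, $\mathcal T=\sum_l\mathbf e_l\otimes\mathbf e_l\otimes\mathbf a_l$, with $\sum_l\|\mathbf a_l\|^2=\tau$.

Order the vectors so that $\mathbf a_1$ is longest. For every orthonormal basis with $\mathbf z_1=\bar{\mathbf a}_1/\|\mathbf a_1\|$,

$$
\frac\tau n=\Gamma(\mathcal T)\ge\|\mathbf a_1\|^2+\sum_{l\ge2}|\mathbf a_l^\top\mathbf z_l|^2 .
$$

Since $\|\mathbf a_1\|^2\ge\tau/n$, all the $\mathbf a_l$ have the same norm, and $\mathbf a_l^\top\mathbf w=0$ for every $\mathbf w\perp\mathbf z_1$. They are therefore unimodular multiples of $\mathbf a_1$, and $\mathcal T$ has the required form.

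*Case 2: every section is singular.* We show that this cannot happen. For every $\mathbf z$ we have $\sigma_n=0$, so (b) gives

$$
\mathbf x_l^*M_k\mathbf y_l=0\qquad(k\ge2,\ \sigma_l>0). \tag{9}
$$

Thus $\operatorname{tr}M(\mathbf z)^*M(\mathbf w)=0$ whenever $\mathbf w\perp\mathbf z$. The Gram matrix of the slices is therefore scalar, and its trace is $\tau$. The same argument applies to the other modes. Hence every section has squared norm $\tau/n$.

For $\sigma_l>0$, it follows that

$$
\sum_{k\ge2}\|M_k^*\mathbf x_l\|^2=\sum_{k\ge2}\|M_k\mathbf y_l\|^2=\frac\tau n-\sigma_l^2 .
$$

Now (5), (6) and (9) give $\Delta_l=(n+1)\sigma_l^2-2\tau/n$. By (a), every nonzero singular value of every $M(\mathbf z)$ equals

$$
\sigma:=\sqrt{\frac{2\tau}{n(n+1)}}.
$$

So $|\mathcal T(\mathbf x,\mathbf y,\mathbf z)|\le\sigma$ on unit vectors, and each $M(\mathbf z)$ has rank $(n+1)/2$. In particular, $n$ is odd and $n\ge3$.

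Fix $\mathbf z$ and take $l=1$. Equality holds throughout (8), so

$$
\Gamma(\mathcal T_1')=\frac{\|\mathcal T_1'\|^2}{n-1}=\frac\tau n-\sigma^2=\frac{n-1}2\,\sigma^2 .
$$

By induction, $\mathcal T_1'$ is $W'\otimes\mathbf u'$ up to a permutation of the modes, where $W'$ is unitary and $\|\mathbf u'\|^2=(n-1)\sigma^2/2$. The value $\|\mathbf u'\|$ is attained by $\mathcal T$ on unit vectors, so $\|\mathbf u'\|\le\sigma$. Hence $n=3$ and $\|\mathbf u'\|=\sigma$.

Use bases that start with $\mathbf x_1$, $\mathbf y_1$ and $\mathbf z$. Then $t_{111}=\sigma$. By the SVD and (9), all other entries in the three fibers through $t_{111}$ vanish. This description is symmetric in the modes, so we may assume that $\mathbf u'$ lies in the third mode, along the second basis vector.

The slice $T_2$ then has lower right block $\sigma W'$. Since $\|T_2\|^2=\tau/3=2\sigma^2$, it has no other nonzero entries. Thus

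$$
T_1=\begin{pmatrix}\sigma&0\\0&C\end{pmatrix},\qquad T_2=\begin{pmatrix}0&0\\0&\sigma W'\end{pmatrix}
$$

for some $2\times2$ matrix $C$. But $T_2+\varepsilon T_1$ is nonsingular for small $\varepsilon\ne0$, which is a contradiction. ∎

### 4.5 Discussions

First, our improvement cannot be obtained by a better analysis of [13, Algorithm 1]. For $d=t=3$, with its SVD-based Procedure A, that algorithm runs as follows. It takes $U_3$ from the SVD of $A_{(3)}$ and forms the matrices $M_i=\mathcal A\times_3\mathbf u_{3,i}^\top$. It takes $U_2$ to be the polar factor of the matrix whose $i$-th column is $\lambda_1(M_i)$ times a leading right singular vector of $M_i$. Finally, it takes $U_1$ to be a polar factor of $[M_1\mathbf u_{2,1},\dots,M_R\mathbf u_{2,R}]$.

**Proposition 4.1.** *For every $R\ge2$ and $\eta>0$, there are $n\ge2R$ and a nonzero $\mathcal A\in\mathbb R^{n\times n\times R}$ on which every output of that algorithm satisfies*

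$$
G\le(1+\eta)\frac{\Lambda}{R^2n}.
$$

*On the same tensor, Algorithm 1 of Sect. 3 achieves $G\ge\Lambda/n$.*

*Proof.* For $0<\varepsilon<1$, let $K=\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^\top\in\mathbb R^{R\times R}$. The columns $\mathbf v_i$ of $K^{1/2}$ are unit vectors. The diagonal entries of $K^{1/2}$ have a common value $\kappa$, which tends to $R^{-1/2}$ as $\varepsilon\to0$.

Fix $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_R)$ with $1>\theta_1>\cdots>\theta_R>1-\varepsilon$. For a large power of two $m$, let $H\in\{\pm1\}^{m\times R}$ consist of $R$ columns of a Hadamard matrix. Put

$$
[\mathbf d_1,\dots,\mathbf d_R]=H(\Theta-K/m)^{1/2}.
$$

The square root tends to $\Theta^{1/2}$ as $m\to\infty$. For large $m$, all entries of the $\mathbf d_i$ therefore have modulus less than one.

Let $n=m+R$, and give $\mathcal A$ the block diagonal slices

$$
T_i=\mathbf e_1\mathbf v_i^\top\oplus\operatorname{diag}(\mathbf d_i).
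$$

Their Gram matrix is $K+(m\Theta-K)=m\Theta$. Hence $\mathbf u_{3,i}=\pm\mathbf e_i$ and $\Lambda\ge(1-\varepsilon)Rm$.

The largest singular value of $T_i$ is $1$. It is simple, and its right singular vector is $\mathbf v_i$ padded with zeros. Since $K^{1/2}$ is positive definite, the polar decomposition gives $\mathbf u_{2,i}=\pm\mathbf e_i$. Thus $T_i\mathbf u_{2,i}=\pm\kappa\mathbf e_1$, and $G\le\kappa^2$ for every orthonormal $U_1$. Consequently,

$$
\frac{R^2n\,G}{\Lambda}\le\frac{R\kappa^2}{1-\varepsilon}\cdot\frac{m+R}m .
$$

Choose $\varepsilon$ small and then $m$ large. The last assertion is Theorem 4.1. ∎

Second, sharpness here refers to bounds in terms of $\Lambda$. Our lower bounds also hold with $G_{\max}$ in place of $\Lambda$, but we do not claim that they are the best polynomial-time ratios relative to $G_{\max}$.

Third, the proof shows where the complex field matters. Fourth moments on a real sphere contain a third pairing of indices, which spoils the cancellation in Lemma 4.3. By Lemma 4.5, inequality (7) is itself false over $\mathbb R$ for $r=2$.

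Finally, a complex tensor of unit norm is a pure quantum state. Theorem 4.4 says that three parties sharing a known pure state of local dimension $n$ can choose orthonormal measurement bases in which all three outcomes agree with probability at least $1/n$. Independent random bases give $1/n^2$ on average.

## 5 Conclusions

For complex third-order tensors, the best constant in the approximation bound is the same for one, two and three orthonormal factors. For every order and both fields, the bound $\Lambda/(n_2\cdots n_{d-1})$ holds unless $t=d$ and $R>n_2/2$, and at most a factor of two is lost in that range.

We have not determined the exact constant in that range for real third-order tensors with $R\ge3$, nor for tensors of order $d\ge4$. It would be especially interesting to know whether $1/n$ of the squared norm can always be moved onto the diagonal of a real $n\times n\times n$ tensor when $n$ is large.
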